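# A Quadratic Worst-Case Price for Ultrasparse Data Aggregation in Directed Sensor Networks

Claude

*Autonomous unpublished manuscript*

We study how few communication links suffice for long-lived data gathering with in-network aggregation, in directed sensor networks with $n$ nodes and arbitrary transmission costs. Kalpakis showed that the optimal fractional lifetime can be attained with at most $4|X|$ links inside every set $X$ of nodes, and his argument also gives $3|X|$. We show that this is the limit: for any fixed $\eta>0$, allowing only $(3-\eta)|X|$ links inside every $X$ can cost a factor $\Omega(n)$ in lifetime.

Our main result concerns a budget on the total number of links. A single aggregation tree has $n-1$ links, and we allow $s$ more. For $n^{2/3}(\log n)^{1/3}\le s\le n/64$, we construct networks in which every solution within this budget attains at most a $300(s/n)^2$ fraction of the optimal lifetime. Conversely, for $1\le s\le n$, every network has a fractional solution within the budget that attains a fraction $(s/n)^2n^{-o(1)}$. In the range of the construction, the worst-case loss is therefore quadratic in $n/s$, up to a subpolynomial factor.

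Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*.

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: in-network aggregation, network lifetime, lower bounds, rooted connectivity, sparsification.

## 1. INTRODUCTION

In each round of data gathering with in-network aggregation, every sensor merges the packets it receives with its own reading and forwards one packet towards the base station. A round thus uses a spanning tree directed to the base station. Alternating among several trees spreads the energy consumption, but it requires more communication links, and each link has to be set up and maintained.

The maximum lifetime data aggregation (MLDA) problem asks for the largest number of rounds that the batteries permit. Kalpakis et al. [2003] cast it as a network design problem, and Nutov and Segal [2012] give approximation algorithms for its integral version. Wu et al. [2008] consider the use of a single tree. The closest work to ours is that of Kalpakis [2010], who proves that some optimal fractional solution is *everywhere sparse*, with at most $4|X|$ links inside every node set $X$. His proof gives $3|X|$ for proper subsets. We know of no earlier bounds on the lifetime attainable between a single tree and these solutions.

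For undirected graphs, the analogous trade-off is nearly linear. A reweighted subgraph with $n-1+s$ edges can approximate all cuts within a factor $(n/s)\operatorname{polylog} n$ [Kolla et al. 2010]. Directed cuts admit no such approximation without further assumptions, such as balance [Cen et al. 2021]. Lifetime depends only on the smallest cut towards the base station, so one might still expect a linear trade-off. It turns out to be quadratic.

Our contributions are the following. They concern directed networks whose transmission costs need not come from a geometric radio model.

—The constant 3 is a threshold for everywhere sparsity. At 3 no fractional lifetime is lost, while at any smaller constant a factor $\Omega(n)$ can be lost (Theorem 3.2).

—For $n^{2/3}(\log n)^{1/3}\le s\le n/64$, there are networks in which $n-1+s$ links support at most a $300(s/n)^2$ fraction of the optimal lifetime (Theorem 4.3).

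—For $1\le s\le n$, every network has a fractional solution with at most $n-1+s$ links and a fraction $(s/n)^2\,2^{-O(\sqrt{\log n\log\log n})}$ of the optimal lifetime (Theorem 7.3). This follows from a sparsification theorem for rooted connectivity in weighted digraphs (Theorem 7.2).

Our proofs borrow several ideas. The square in the lower bound has the same origin as the $p^2$ loss of connectivity under vertex sampling [Censor-Hillel et al. 2015]. The converse uses random sets that hit long paths [Ullman and Yannakakis 1991], repeated halving of a set of representatives [Frieze et al. 1982], and a telescoping of rounding errors of the kind used in load balancing [Sauerwald and Sun 2012].

Section 2 fixes the model. Sections 3 and 4 give the two lower bounds. Sections 5 and 6 show how to thin an acyclic flow, and Section 7 applies this to aggregation. Section 8 concludes.

## 2. PRELIMINARIES

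### 2.1 The network model

A network is a digraph with $n$ nodes. One node is the base station $b$, and the others form the set $W$ of sensors. We write $\delta^{\mathrm o}(S)$ and $\delta^{\mathrm i}(S)$ for the edges leaving and entering a node set $S$. Sending a packet on edge $ij$ costs sensor $i$ energy $\tau_{ij}\ge0$, receiving a packet costs it $r_i\ge 0$, and its battery holds $\epsilon_i$.

A *solution* is a capacity function $c\ge0$ on the edges such that
$$\sum_j\tau_{ij}c_{ij}+r_i\sum_j c_{ji}\le\epsilon_i\qquad\text{for all } i\in W.$$
Its *links* are the edges with $c_e>0$, and its *lifetime* is
$$T(c)=\min\{c(\delta^{\mathrm o}(S)):\ \emptyset\ne S\subseteq W\}.$$
For integral $c$, this equals the number of aggregation trees that can be packed into $c$ [Edmonds 1973]. Solutions are fractional unless stated otherwise. OPT denotes the maximum lifetime, which we assume to be positive and finite.

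In a solution with positive lifetime, every sensor has an outgoing link. Such a solution therefore has at least $n-1$ links.

### 2.2 Poisson sums

Logarithms are to base 2. Let $X=\sum_i a_i\nu_i$, where the $\nu_i$ are independent Poisson variables with means $q_i$. Then $\mathbf E e^X=\exp\sum_iq_i(e^{a_i}-1)$, so
$$\mathbf E e^{X}\le\exp\sum_i q_i(a_i+a_i^2)\qquad\text{if all }|a_i|\le1. \tag{1}$$
If all $a_i$ lie in $[0,a]$, rescaling and Markov's inequality give
$$\Pr[X\ge2\,\mathbf EX+ax]\le e^{-x},\qquad\text{and}\qquad \Pr[|X-1|>\tfrac12]\le2e^{-1/(16a)}\ \text{ if }\mathbf EX=1. \tag{2}$$

## 3. EVERYWHERE SPARSITY STOPS AT THREE LINKS PER NODE

The following lemma is essentially Lemma 4.6 of Kalpakis [2010], whose argument follows Goemans [2006]. We repeat the argument in order to cover the whole node set.

LEMMA 3.1. *Some optimal solution has at most $3|X|$ links inside every node set $X$.*

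PROOF. Let $c$ be an extreme point of the polyhedron of optimal solutions. By standard uncrossing, its tight cut constraints, restricted to its links, are spanned by those of a laminar family of subsets of $W$ (see [Kalpakis 2010, Lemma 4.3]). Form the matrix whose rows are this family and the tight energy constraints, and whose columns are the links. Its columns are linearly independent.

Keep only the columns of links inside $X$. The row of a set $S$ now depends only on $S\cap X$, and it vanishes if this set is empty. A laminar family on $X$ has at most $2|X|$ members, and at most $|X|$ energy rows remain nonzero. Hence at most $3|X|$ columns were kept. ■

In all our examples, every battery holds one unit and reception costs nothing. An edge is *free* if its transmission cost is zero.

THEOREM 3.2. *For every $n\ge3$ there is an $n$-node network with $\mathrm{OPT}\ge n-2$ and the following property. If $0<\eta\le3$ and a solution has at most $(3-\eta)|X|$ links inside every $X$, then its lifetime is at most $6/\eta$.*

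PROOF. Take a hub $o$ and $n-2$ leaves. Each leaf $v$ has free edges $ov$ and $vo$, and an edge $vb$ of cost 1. Letting each leaf relay the aggregate once gives lifetime $n-2$.

Let $c$ satisfy the sparsity condition, and suppose $T(c)>1$. Since $c_{vb}\le1$, every edge $vo$ is a link. Let $Y$ be the set of leaves $v$ for which $ov$ and $vb$ are both links. All flow from $o$ to $b$ passes through $Y$, so $T(c)\le|Y|$. The set $Y\cup\{o,b\}$ contains $3|Y|$ links. Thus $3|Y|\le(3-\eta)(|Y|+2)$, which gives $|Y|\le6/\eta$. ■

## 4. A SMALL LINK BUDGET COSTS A QUADRATIC FACTOR

From now on we restrict only the total number of links. Our example consists of long chains of sensors. Relaying data through a chain takes many extra links, and capacity is gained only from pairs of chains.

### 4.1 The network

Let $Q$ be a bipartite graph with $d$ vertices on each side, $|Q|$ edges, and maximum degree $\Delta\ge1$. Let $\ell\ge1$. Besides $b$, the network has the following parts.

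—There is a hub $o$.

—Each vertex $i$ of $Q$ has a *chain* of sensors $i_0,\dots,i_\ell$. Consecutive sensors are joined by free edges in both directions, and there is a free edge from $i_0$ to $o$.

—Each left vertex $i$ has a free edge from $o$ to $i_0$.

—Each edge $ij$ of $Q$, with $i$ on the left, has a *gate* sensor. The gate has free edges to and from $i_\ell$, and an edge of cost 1 to $j_0$.

—Each right vertex $j$ has an edge of cost $1/\Delta$ from $j_\ell$ to $b$.

This uses $2d(\ell+1)+|Q|+2$ nodes. To reach any larger number $n$, add sensors whose only edge is a free edge to $o$. For $a\le d$, let $e_Q(a)$ be the largest number of edges of $Q$ between $a$ left vertices and $a$ right vertices.

LEMMA 4.1. *The network has an integral solution with lifetime at least $|Q|$. Every solution with at most $n-1+a\ell$ links has lifetime at most $\max\{\Delta,e_Q(a)\}$.*

PROOF. Use one tree for each edge $ij$ of $Q$. It contains the path from $o$ through chain $i$, the gate of $ij$, and chain $j$ to $b$. Every other sensor uses its free edge towards $o$. Each gate pays once and each $j_\ell$ pays at most $\Delta$ times, which proves the first claim.

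Now let $c$ have at most $n-1+a\ell$ links and $T(c)>\Delta$. For any chain $i$ and $0\le r\le\ell$, consider the set consisting of $i_r,\dots,i_\ell$ and, if $i$ is a left vertex, its gates. The edges of positive cost leaving this set have total capacity at most $\Delta$. The only other edge leaving it goes from $i_r$ towards $o$, so that edge is a link.

Call chain $i$ *open* if all $\ell$ edges $i_ri_{r+1}$ are links. An open chain has $\ell$ sensors with two outgoing links, and every sensor has at least one. Hence at most $a$ chains are open.

A simple path of links from $o$ to $b$ traverses an open left chain, a gate, and an open right chain. At most $e_Q(a)$ gates lie between open chains, and each passes at most one unit of flow. Therefore $T(c)\le e_Q(a)$. ■

### 4.2 Choosing the bipartite graph

A complete bipartite graph with $d=a^2$ already gives the ratio $1/a^2$. A random graph does the same with fewer gates.

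LEMMA 4.2. *Let $a\ge16$ be an integer, $d=a^2$, and $D=a\log d$. There is a graph $Q$ with all degrees in $[D/2,2D]$ and $e_Q(a)\le6D$.*

PROOF. Include each edge independently with probability $(\log d)/a\le\frac12$. Each degree has mean $D$. By Chernoff bounds, some degree lies outside $[D/2,2D]$ with probability at most $4de^{-D/8}<\frac12$. The number of edges between two given $a$-sets also has mean $D$, and it exceeds $6D$ with probability at most $2^{-6D}=d^{-6a}$. There are at most $d^{2a}$ such pairs of sets. ■

THEOREM 4.3. *Let $n^{2/3}(\log n)^{1/3}\le s\le n/64$. There is an $n$-node network in which every solution with at most $n-1+s$ links has lifetime at most $300(s/n)^2$ times the optimal integral lifetime.*

PROOF. Let $a=\lfloor n/(4s)\rfloor$, so that $a\ge16$ and $a\ge n/(5s)$. Take $Q$ from Lemma 4.2, and let $\ell=\lceil n/(4d)\rceil$.

The lower bound on $s$ gives $4a^3\log a\le n/16$. Hence $|Q|\le2dD\le n/16$ and $2d(\ell+1)\le n/2+4d\le9n/16$, so the network fits in $n$ nodes.

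Since $a\ell\ge n/(4a)\ge s$, Lemma 4.1 bounds the lifetime of a solution within the budget by $6D$. The optimal integral lifetime is at least $dD/2$. The ratio is at most $12/a^2\le300(s/n)^2$. ■

Zero costs are not essential in Theorems 3.2 and 4.3. Charge $1/n^2$ for each reception and each formerly free transmission, and double the batteries. The trees used above remain feasible, and the upper bounds on lifetime at most double.

## 5. ROUTING A FLOW THROUGH A RANDOM SAMPLE

We now work towards the converse of Theorem 4.3. Our first tool reroutes a flow through a random sample of its pieces. Its error does not grow with the number of pieces that lie in series.

In this section and the next, $m$ is a sufficiently large integer, and
$$J=\lceil20\log m\rceil,\qquad R=\lceil100\log m\rceil,\qquad\Lambda=10^4J\log m .$$

A *staged network* consists of finitely many *junctions* and *runs*. One junction is the terminal $t$. The others are partitioned into an ordered list of *stages*, and those of the first stage are the *sources*. Each run $\rho$ has a *size* $\beta_\rho>0$. It is fed by junctions of a single stage, and it ends at a junction $\operatorname{end}(\rho)$ that is $t$ or lies in a later stage.

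The network carries a *nominal flow*, in which junction $a$ feeds run $\rho$ the amount $y(a,\rho)\ge0$. We require that $y_\rho=\sum_ay(a,\rho)$ and $y_a=\sum_\rho y(a,\rho)$ be positive for all $\rho$ and all $a\ne t$. At every junction $a$ other than a source, $y_a$ equals the sum of $y_\rho$ over the runs ending at $a$. For $a=t$ this defines $y_t$. Put
$$q_\rho=\frac{y_\rho}{\beta_\rho},\qquad A(a,\rho)=\frac{y(a,\rho)}{y_a\,q_\rho},\qquad\text{so that}\quad\sum_\rho q_\rho A(a,\rho)=1\quad(a\neq t).$$
A run is *adjacent* to $a$ if it ends at $a$ or if $y(a,\rho)>0$. We assume three conditions.

(S1) There are at most $m^2$ junctions, at most $J$ sizes, and at most $m^2$ distinct functions $a\mapsto y(a,\rho)/y_\rho$.

(S2) $A(a,\rho)\le1/\Lambda$ for all $a$ and $\rho$.

(S3) At each junction $a$, either all adjacent runs have the same size, or $y_a\ge\Lambda\beta_\rho$ for every adjacent run $\rho$.

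LEMMA 5.1. *Draw $R$ independent samples. Each contains a Poisson number of copies of each run $\rho$, with mean $q_\rho$, independently over the runs. With probability at least $1-m^{-10}$, the amounts $y_a$ at the sources can be routed through the copies so that:*

(i) *each junction $a\ne t$ forwards all but at most an $m^{-20}$ fraction of the total amount $Z_a$ that it gets;*

(ii) *each copy of $\rho$ carries between $\beta_\rho/(4R)$ and $\beta_\rho$ to $\operatorname{end}(\rho)$;*

(iii) *junction $a$ sends at most $Z_aA(a,\rho)$ to each copy of $\rho$.*

PROOF. Let $z_a$ be the amount currently held by $a$. The *load* of $\rho$ is $\sum_az_aA(a,\rho)$.

Process the stages in order. Each stage takes $R$ rounds, one for each sample. In a round, each junction $a$ of the stage sends $z_aA(a,\rho)/2$ to each of the $\nu_\rho$ copies of $\rho$ in that sample. This multiplies $z_a$ by $1-S_a/2$, where $S_a=\sum_\rho\nu_\rho A(a,\rho)$. The process *fails*, and stops, if either of the following happens:

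—some $S_a$ lies outside $[\frac12,\frac32]$;

—at the start of a stage, a run $\rho$ fed by that stage has load outside $[\beta_\rho/2,2\beta_\rho]$.

Without failure, (i) holds because $(3/4)^R\le m^{-20}$, and (iii) holds by construction. Loads decrease within a stage, so each copy of $\rho$ carries at most $\beta_\rho$. Copies in the first sample carry at least $\beta_\rho/4$.

It suffices to bound the failure probability by $m^{-20}$. We can then run the process for each of the $R$ cyclic orders of the samples and average the routings. By (2) and (S2), the first kind of failure has probability at most $2m^2Re^{-\Lambda/16}$. It remains to control the load of a fixed run $\rho^*$, of size $\beta^*$.

*A harmonic function.* Consider the walk that leaves $a$ along $\rho$ with probability $q_\rho A(a,\rho)$. Let $h(a)$ be the probability that the walk from $a$ uses $\rho^*$, divided by $y_{\rho^*}$. The sum of $y_ah(a)$ over the sources is 1, and $y_ah(a)\le1$ at every junction. In the stage that feeds $\rho^*$ we have $h(a)=A(a,\rho^*)/\beta^*$, and after that stage $h=0$. We claim that
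$$h(a)\le\frac1{\Lambda\beta_\rho}\qquad\text{whenever $\rho$ is adjacent to $a$.} \tag{3}$$
By (S2), $h\le1/(\Lambda\beta^*)$ everywhere, which settles the case $\beta_\rho=\beta^*$. Under the second alternative of (S3), use $h(a)\le1/y_a$. In the remaining case, all runs adjacent to $a$ have one size $\beta\ne\beta^*$. Then either $a=t$, or $h(a)$ is an average of values of $h$ at ends of runs of size $\beta$. Backward induction on the stages gives (3).

*A potential.* Let $\psi_\theta(x)=x^2$ for $0\le x\le\theta$, and $\psi_\theta(x)=2\theta x-\theta^2$ for $x>\theta$. Let $\varphi=\sum_\beta\beta\,\psi_{1/(\Lambda\beta)}$, summed over the sizes. This function is convex, with $\varphi(0)=0$ and $0\le\varphi'\le2J/\Lambda$. For either choice of sign, define
$$\kappa=\frac{\Lambda}{20J},\qquad g=\pm h-\kappa\varphi(h),\qquad\Phi=\sum_az_a\,g(a).$$
Write $h_{a\rho}=h(\operatorname{end}(\rho))-h(a)$, and define $g_{a\rho}$ likewise. Then $|g_{a\rho}|\le1.1|h_{a\rho}|$.

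Let $a$ lie in a stage before the one that feeds $\rho^*$. Then $\sum_\rho q_\rho A(a,\rho)h_{a\rho}=0$. If $a$ feeds $\rho$, then (3) places both $h(a)$ and $h(\operatorname{end}(\rho))$ in the quadratic range of $\psi_{1/(\Lambda\beta_\rho)}$. The other summands of $\varphi$ are convex, so
$$\sum_\rho q_\rho A(a,\rho)g_{a\rho}\le-\kappa v_a,\qquad\text{where }\ v_a=\sum_\rho q_\rho A(a,\rho)\beta_\rho h_{a\rho}^2. \tag{4}$$

A round of such a stage changes $\Phi$ by $\sum_\rho\nu_\rho d_\rho$, where $d_\rho=\frac12\sum_az_aA(a,\rho)g_{a\rho}$. The $\nu_\rho$ are independent of the past. The load of $\rho$ is at most $2\beta_\rho$, so (3) gives $|d_\rho|\le1.1/\Lambda$, and the Cauchy–Schwarz inequality gives $d_\rho^2\le\beta_\rho\sum_az_aA(a,\rho)h_{a\rho}^2$. With $a$ ranging over the stage, we obtain
$$\sum_\rho q_\rho d_\rho\le-\frac\kappa2\sum_az_av_a,\qquad\sum_\rho q_\rho d_\rho^2\le\sum_az_av_a .$$
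By (1), $e^{\kappa\Phi/2}$ is a supermartingale until the process fails or reaches the stage that feeds $\rho^*$. Hence, except with probability $2e^{-\kappa/20}\le2m^{-25}$, neither potential rises by more than $0.1$ above its initial value during this time.

*The load.* Let $M=\sum_az_ah(a)$, which starts at 1. Since $0\le\kappa\varphi(h)\le h/10$, the two potentials give $0.9M\le1.1$ and $1.1M\ge0.9$ as long as there is no failure. Thus $0.8\le M\le1.25$.

When the stage of $\rho^*$ is reached, the amounts left behind in earlier stages contribute at most $1.25\,m^2\cdot m^{-20}$ to $M$. The rest of $M$ is the load of $\rho^*$ divided by $\beta^*$. So this load lies in $[\beta^*/2,2\beta^*]$.

Finally, $h$ depends on $\rho^*$ only through the function named in (S1). A union bound over these $m^2$ functions completes the proof. ■

## 6. THINNING AN ACYCLIC FLOW

We show that a flow can be rerouted so that few edges carry a small positive amount. Let
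$$L=\left\lceil\sqrt{\log m/\log\log m}\,\right\rceil,\qquad H=m^{1/L},\qquad\Gamma=(\log m)^8,\qquad\Psi=4\Gamma^LH .$$
Then $\Psi=2^{O(\sqrt{\log m\log\log m})}$.

THEOREM 6.1. *Let $m$ be sufficiently large and $1\le k\le m$. Let $f$ be an acyclic flow on at most $m$ edges, in which every source has net outflow 1 and no flow leaves a sink. There is a flow $y\le\Psi^2k^2f$ from the same sources to the same sinks such that every source has net outflow at least $\frac12$, and at most $\Psi m/k$ edges have $0<y_e<1/\Psi$.*

The proof occupies the rest of this section. We decide the flow on larger and larger random sets of edges. The congestion between two decided edges is bounded by a product of two factors, one for each edge. Up to lower-order terms, each factor has mean 1 and maximum $k$. The means bound the number of edges with small flow, and the maxima give the congestion $k^2$.

### 6.1 Levels and invariants

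The *states* are the sources, the edges in the support of $f$, and a terminal $t$ that stands for all sinks. Start one unit of mass at each source, and let it choose outgoing edges in proportion to $f$ until it reaches a sink. This defines a Markov measure $\xi$ on sequences of states. Its total mass is at most $m$, and the mass through an edge $e$ is $f_e$.

Let $E_L$ be the support of $f$. For $j=L-1,\dots,1$, form $E_j$ by keeping each element of $E_{j+1}$ independently with probability $1/H$. Let $E_0=\emptyset$. Let $U_j$ consist of $E_j$, the sources, and $t$. Write $\xi_j(u,v)$ for the mass of sequences in which $v$ is the next state of $U_j$ after $u\in U_j$.

A *$j$-segment* $\sigma$ is the part of a sequence from one state of $U_j$ to the next, with only the states of $U_{j+1}$ listed. Let $|\sigma|$ be its number of states, and let $\xi(\sigma)$ be the mass of the sequences containing it. Two consecutive states of $\sigma$ form a *step*. The segment is *long* if $|\sigma|>\lceil40H\log m\rceil+2$.

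For $j\ge1$, any $\lceil40H\log m\rceil$ given elements of $E_{j+1}$ all avoid $E_j$ with probability at most $m^{-40}$. Also $\mathbf E|E_j|\le H^j$. By Markov's inequality, we can fix the sets $E_j$ so that
$$|E_j|\le2LH^j\ \text{ for all }j,\qquad\text{and the long segments have total $\xi$-mass at most }m^{-30}. \tag{5}$$
(The bound on $|E_1|$ ensures that no 0-segment is long.)

For $j=0,\dots,L$ we construct a random flow $y$ on the states $U_j$, from the sources to $t$, together with factors $F_u,B_u$ for $u\in U_j$. Let $y_u$ be the flow through $u$, and let $\theta_j=\Gamma^{-j}/2$. Let $N_j$ count the states with $0<y_u<\theta_j$. The invariants are as follows.

(I1) Every source emits between $1-j/m^2$ and 1.

(I2) $y(u,v)\le F_u\,\xi_j(u,v)\,B_v$, and $1\le F_u,B_u\le\Gamma^jk$.

(I3) $\mathbf EF_u\le\Gamma^j$ and $\mathbf EB_u\le\Gamma^j$.

(I4) $\mathbf EN_j\le\Gamma^jH^{j+1}/k$.

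Each level may abort, with probability at most $m^{-3}$. After an abort, (I1) and (I2) are waived, and all variables count as zero in (I3) and (I4). Level 0 is given by $y=\xi_0$ and $F=B=1$.

Now fix the outcome of level $j<L$. Give each $j$-segment $\sigma$ from $w$ to $w'$ the mass
$$y(\sigma)=\xi(\sigma)\,y(w,w')/\xi_j(w,w')\le F_w\,\xi(\sigma)\,B_{w'},$$
and ignore segments of mass zero. For $v\in U_{j+1}\setminus U_j$, condition $\xi$ on visiting $v$. Let $F_v$ be the conditional mean of $F$ at the preceding state of $U_j$, and let $B_v$ be the conditional mean of $B$ at the following one. These are averages with fixed coefficients, so they satisfy the bounds on factors in (I2) and (I3).

Let $\bar y(u,v)$ be the total mass of the segments containing the step $(u,v)$. Under $\xi$, given this step, the past before $u$ and the future after $v$ are independent, with laws depending only on $u$ and on $v$. Hence
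$$\bar y(u,v)\le F_u\,\xi_{j+1}(u,v)\,B_v. \tag{6}$$

### 6.2 Assigning sizes to segments

Number the states other than sources $1,2,\dots$ in topological order. A step out of a source has *label* 0. The label of any other step $(u,v)$ is the integer in $(u,v]$ that is divisible by the highest power of two. This integer is determined by that power together with either $u$ or $v$. So at most $\log m+3$ labels occur on the steps leaving a state, and likewise on the steps entering it.

The sizes are $\beta=1,\frac12,\dots,\beta_{\min}$, where $\beta_{\min}$ is the largest power of two not exceeding $m^{-10}$. A segment from $w$ to $w'$ is *admitted* at the largest size with $\Lambda\beta\le\min\{y_w,y_{w'}\}$, if there is one.

We process the sizes in decreasing order. The *pool* of size $\beta$ initially holds the segments admitted at $\beta$ and those expelled from the pool of size $2\beta$. The definitions that follow are made separately for each size.

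Every step is initially *loose*. A step $(u,v)$ with label $x$ has the *in-port* $(v,x)$. Unless $u$ is a source, it also has the *out-port* $(u,x)$. Let $q(u,v)$ be the current mass of the pool segments containing the step, divided by $\beta$. The weight $q(\pi)$ of a port $\pi$ is the sum of $q(u,v)$ over its loose steps. Its *threshold* is $p(\pi)=F_u/k$ for an out-port of $u$, and $p(\pi)=B_v/k$ for an in-port of $v$.

Apply the following rules as long as possible, giving priority to the first.

—*Expel.* If $0<q(\pi)<p(\pi)$, remove from the pool every segment with a loose step at $\pi$.

—*Freeze.* If a loose step $(u,v)$ has an out-port $\pi$ and an in-port $\pi'$ with $q(u,v)>q(\pi)q(\pi')/\Lambda$, record $q^{\mathrm o}(u,v)=q(\pi)$ and $q^{\mathrm i}(u,v)=q(\pi')$. Then declare the step *frozen*, so that it is no longer loose.

For the steps of the final pool that are still loose, let $q^{\mathrm o}$ and $q^{\mathrm i}$ be the final weights of their ports. Every recorded value is at least the threshold of its port.

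Weights never increase, so each port causes at most one expulsion. The mass expelled from the pool of size $\beta$ is therefore at most $\beta P$, where
$$P=\frac{\log m+3}{k}\sum_{u\in E_{j+1}\cup\{t\}}(F_u+B_u). \tag{7}$$

Let $\beta(\sigma)$ be the size of the pool in which $\sigma$ remains. A segment that remains in no pool is a *leftover*. It was either never admitted or expelled from the last pool. So the leftovers have total mass at most $(2m\Lambda+P)\beta_{\min}\le m^{-8}$.

### 6.3 The staged network and the new flow

The junctions are the states of $U_j$ with positive flow and the out-ports, of all sizes, with positive final weight.

Cut each segment $\sigma$ of a final pool at its loose steps, and omit any piece that consists only of a source. Each remaining piece is a run $\rho$, with size $\beta(\sigma)$ and $y_\rho=y(\sigma)$. It ends at the out-port of the loose step that follows it, or at the last state of $\sigma$ if there is no such step. It is fed in one of two ways.

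—If $\rho$ begins $\sigma$ at a state $w\in E_j$, it is fed by $w$ alone.

—Otherwise $\rho$ begins at an in-port $\pi'$ of some state $v$. For each loose step $(u,v)$ at $\pi'$, it receives $y_\rho\,q(u,v)/q(\pi')$ from the out-port of that step, or from $u$ if $u$ is a source.

Each leftover becomes one run, fed by its first state and ending at its last state. These runs share one further size, equal to the smallest positive $y_w$, $w\in U_j$, divided by $\Lambda$. All other runs, and their copies, are called *regular*.

This defines a nominal flow, with $y_w$ through a state $w\in U_j$ and $\beta q(\pi)$ through an out-port $\pi$. The first stage consists of the sources. Then, for $x=1,2,\dots$, we list the stage of all out-ports with label $x$, followed by the stage $\{x\}$ if state $x$ is a junction in $E_j$. The label of a step $(u,v)$ not leaving a source lies in $(u,v]$, so every run ends after the stage that feeds it.

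We check the conditions of Section 5. Runs beginning at the same in-port are fed in the same proportions, and there are $O(m\log^2m)$ ports. This gives (S1). The runs adjacent to an out-port have one size, and the admission rule gives $y_w\ge\Lambda\beta_\rho$ for the runs adjacent to a state $w$. This gives (S3), and also $A(w,\rho)\le\beta_\rho/y_w\le1/\Lambda$. If an out-port $\pi$ feeds $\rho$ across the step $(u,v)$, then
$$A(\pi,\rho)=\frac{q(u,v)}{q^{\mathrm o}(u,v)\,q^{\mathrm i}(u,v)}\le\frac1\Lambda, \tag{8}$$
because the step was not frozen. This gives (S2).

Apply Lemma 5.1, and abort if its conclusion fails. The sizes of all copies of leftovers add up to at most $Rm^{-8}$ in expectation. Abort if they add up to more than $m^{-4}$.

Let $\hat y(u,v)$ be the amount that the routing moves across the step $(u,v)$, either inside regular copies or from junctions into regular copies. Conservation fails for $\hat y$ only by the amounts carried by leftovers or retained at junctions. These total at most $m^{-4}+m^{-17}$. Decompose $\hat y$ into paths from states with surplus to states with deficit, and keep the paths from sources to $t$.

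The result $y'\le\hat y$ is the flow of level $j+1$. Each source loses at most $m^{-2}$, which proves (I1). By Lemma 5.1(ii),
$$y'_v\ge\frac{\beta}{4R}-m^{-2}\qquad\text{if $v$ lies on a regular copy of size $\beta$.} \tag{9}$$

### 6.4 The new factors

Define $\alpha_u$ as a sum over the regular copies that contain $u$. A copy contributes $1/q^{\mathrm o}(u,v)$ if its segment leaves $u$ by the step $(u,v)$. For a source, put $\alpha_u=1$. Similarly, a regular copy containing $v$ contributes $1/q^{\mathrm i}(u,v)$ to $\gamma_v$ if its segment enters $v$ by the step $(u,v)$. We claim that
$$\hat y(u,v)\le\Lambda\,\alpha_u\,\bar y(u,v)\,\gamma_v. \tag{10}$$
Fix a size $\beta$, and note that $\beta q(u,v)\le\bar y(u,v)$ at all times. There are three cases.

—The step is frozen and lies in $\nu$ copies. These carry at most $\beta\nu$. The freezing condition gives $\beta\le\Lambda\bar y(u,v)/(q^{\mathrm o}q^{\mathrm i})$. Since $\nu\le\nu^2$, the amount is at most $\Lambda\bar y(u,v)(\nu/q^{\mathrm o})(\nu/q^{\mathrm i})$.

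—The step is loose, $\nu$ copies end at its out-port, and $\nu'$ copies begin at its in-port. The out-port gets at most $\beta\nu$. By Lemma 5.1(iii) and (8), at most $\bar y(u,v)(\nu/q^{\mathrm o})(\nu'/q^{\mathrm i})$ crosses the step.

—The step leaves a source, and $\nu'$ copies begin at its in-port. By Lemma 5.1(iii), at most $\bar y(u,v)\,\nu'/q^{\mathrm i}$ crosses it.

Summing over the sizes proves (10). Define
$$F'_u=\max\{1,\Lambda\alpha_uF_u\},\qquad B'_v=\max\{1,\gamma_vB_v\}.$$
Then (6) and (10) give the first inequality of (I2).

Given level $j$, the mean of $\alpha_u$ for a state $u$ other than a source is $R\sum_\beta\sum_vq(u,v)/q^{\mathrm o}(u,v)$, with the final values of $q(u,v)$. Consider the contribution of one out-port to the inner sum. Its loose steps contribute at most 1. Let $q_1>\dots>q_r$ be the values recorded when its other steps were frozen. Freezing a step lowers the weight of the port by at least the final $q(u,v)$. So the frozen steps contribute at most
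$$1+\sum_{i<r}\frac{q_i-q_{i+1}}{q_i}\le1+\ln\frac{q_1}{q_r}=O(\log m),$$
where we used $1/m\le q_r\le q_1\le m/\beta_{\min}$. State $u$ has $O(\log^2m)$ out-ports over all sizes, so $\alpha_u$ has mean $O(\log^4m)$.

Moreover, $\alpha_u$ is a Poisson sum with coefficients at most $k/F_u$. By (2), except with probability $m^{-10}$,
$$\alpha_uF_u\le O(\log^4m)\,F_u+10k\log m .$$
The same two statements hold for $\gamma_v$ and $B_v$. Abort if one of these tail bounds fails. Since $\Lambda=O(\log^2m)$ and $\Gamma=\log^8m$, the rest of (I2) and (I3) follow at level $j+1$. The total abort probability of the level is at most $m^{-3}$.

### 6.5 Counting the states with small flow

A state counted by $N_{j+1}$ lies on some regular copy. By (9), the size of that copy is less than $8R\theta_{j+1}\le\theta_j/(2\Lambda)$. Given level $j$, the mean of $N_{j+1}$ is therefore at most
$$R\sum_{\sigma:\ \beta(\sigma)<\theta_j/(2\Lambda)}|\sigma|\,\frac{y(\sigma)}{\beta(\sigma)}. \tag{11}$$
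By (5) and (I2), the long segments have total mass at most $m^{-26}$, so they contribute at most $m^{-10}$. The others have $|\sigma|=O(H\log m)$. We bound the sum of $y(\sigma)/\beta(\sigma)$ over them in two parts.

—Suppose $\sigma$ was never expelled. By the admission rule, it has an endpoint $w$ with $y_w<2\Lambda\beta(\sigma)<\theta_j$. Charge $y(\sigma)/\beta(\sigma)\le2\Lambda y(\sigma)/y_w$ to $w$. The segments that begin or end at $w$ have total mass $2y_w$, so these segments contribute at most $4\Lambda N_j$.

—Otherwise $\sigma$ was expelled from the pool of size $2\beta(\sigma)$. Such segments contribute at most $2P$ for each size, and hence at most $2JP$ in all.

Take expectations, using (5), (7), (I3), and (I4). This gives
$$\mathbf EN_{j+1}\le O(\log^5m)\cdot H\cdot\Gamma^jH^{j+1}/k\le\Gamma^{j+1}H^{j+2}/k,$$
which is (I4) at level $j+1$.

PROOF OF THEOREM 6.1. With positive probability, no level aborts and $N_L\le4\Gamma^LH^{L+1}/k=\Psi m/k$. At level $L$ every edge is a state, so the values $y_e$ form a flow in the digraph. By (I1), each source has net outflow at least $\frac12$. Summing (I2) over the steps out of $e$ gives $y_e\le\Gamma^{2L}k^2f_e\le\Psi^2k^2f_e$. Finally, $\theta_L\ge1/\Psi$. ■

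## 7. NEARLY BEST POSSIBLE SOLUTIONS WITH FEW LINKS

A solution must let every sensor reach $b$ separately, whereas Theorem 6.1 handles one flow. We bridge the two with $O(\log n)$ flows, each of which halves a set of representatives.

LEMMA 7.1. *Let $T(c)\ge1$ and $C\subseteq W$. There is a set $C'\subseteq W$ with $|C'|\le|C|/2$, and an acyclic flow $f\le8c$ that sends one unit from each node of $C\setminus C'$ to the sinks $C'\cup\{b\}$, with no flow leaving a sink.*

PROOF. Give each node of $C$ a supply of $\frac14$. Let $C'$ be a maximal set of sensors such that some flow within $c$ delivers exactly $\frac12$ to each of them from these supplies. Then $|C'|\le|C|/2$. Fix such a flow, with residual capacities $c'$. Let $\operatorname{used}(\cdot)$ and $\operatorname{unused}(\cdot)$ denote its used and unused supply. Every set $S\subseteq W\setminus C'$ satisfies
$$0\le c'(\delta^{\mathrm o}(S))=c(\delta^{\mathrm o}(S))-\operatorname{used}(S). \tag{12}$$
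By maximality and the max-flow min-cut theorem, each sensor outside $C'$ lies in a node set $Z$ with $c'(\delta^{\mathrm i}(Z))+\operatorname{unused}(Z)<\frac12$.

Fix a nonempty $S\subseteq W\setminus C'$, and let $Z_1,\dots,Z_r$ be a minimal cover of $S$ by such sets. Let $Y_i$ consist of the nodes of $S$ that lie in $Z_i$ and in no other member of the cover. The sets $Y_i$ are nonempty and disjoint. A residual edge leaving $Y_i$ either leaves $S$ or enters another member of the cover. Using (12) and $c(\delta^{\mathrm o}(Y_i))\ge1$, we get
$$r-\operatorname{used}(S)\le\sum_ic'(\delta^{\mathrm o}(Y_i))\le c(\delta^{\mathrm o}(S))-\operatorname{used}(S)+\frac r2-\operatorname{unused}(S).$$
Thus $\operatorname{unused}(S)\le c(\delta^{\mathrm o}(S))$, and (12) gives the same bound for $\operatorname{used}(S)$. Hence $|S\cap C|\le8c(\delta^{\mathrm o}(S))$, which is the cut condition for $f$. Stop each flow path at its first sink, and cancel cycles. ■

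THEOREM 7.2. *Let $c$ be a capacity function on an $n$-node digraph, with $T(c)>0$ and at most $m$ links, where $m\ge4$. For every $1\le s\le m$, there is a set $K$ of at most $n-1+s$ links such that the restriction of $c$ to $K$ has lifetime at least*
$$(s/m)^2\,2^{-O(\sqrt{\log m\log\log m})}\;T(c).$$

PROOF. Scale $c$ so that $T(c)=1$, and let $k=2\Psi m(\log m)/s$. Every nonempty $S\subseteq W$ has an outgoing link of capacity at least $1/m$, so these links contain an aggregation tree. This tree suffices if $k>m$ or if $m$ is bounded. Assume that neither holds.

Start from $C_0=W$ and apply Lemma 7.1 until the set is empty. This gives sets $C_0,C_1,\dots$ and at most $2\log m$ *phases*. Phase $i$ has sources $C_i\setminus C_{i+1}$ and sinks $C_{i+1}\cup\{b\}$. Every node of $C_i$ is a source in phase $i$ or in a later phase. By Theorem 6.1, phase $i$ has an acyclic flow $y^i\le8\Psi^2k^2c$ in which each source emits at least $\frac12$.

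Call an edge *thin* in phase $i$ if $0<y^i_e<1/\Psi$, and *thick* if $y^i_e\ge1/\Psi$. Put into $K$ every edge that is thin in some phase. There are at most $2(\log m)\Psi m/k=s$ of these. For each sensor that has a thick outgoing edge in some phase, add one such edge from the last such phase. Then $|K|\le n-1+s$.

Let $\emptyset\ne S\subseteq W$. Let $i$ be the last phase in which some node of $S$ has outflow at least $1/\Psi$. Then $S$ contains no sink of phase $i$, because such a node is a source in a later phase. We claim that $y^i$ sends at least $1/\Psi$ on $K\cap\delta^{\mathrm o}(S)$.

Suppose first that no node of $S$ has a thick outgoing edge in phase $i$. Then the flow through a node of $S$ with outflow at least $1/\Psi$ leaves $S$ on thin edges, and the claim holds.

Otherwise, let $u$ be the last node of $S$, in a topological order of $y^i$, that has a thick outgoing edge. By the choice of $i$, it has none in a later phase. So $K$ contains an edge $uv$ that is thick in phase $i$. If $v\notin S$, the claim holds. If $v\in S$, the flow on $uv$ leaves $S$ from nodes later than $u$, and therefore on thin edges. This proves the claim.

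It follows that $c(K\cap\delta^{\mathrm o}(S))\ge1/(8\Psi^3k^2)=(s/m)^2/(32\Psi^5\log^2m)$. ■

Let $\lambda(n,s)$ be the infimum, over all $n$-node networks, of the fraction of OPT attainable with at most $n-1+s$ links.

THEOREM 7.3. *For $n\ge4$ and $1\le s\le n$,*
$$\lambda(n,s)\ge(s/n)^2\,2^{-O(\sqrt{\log n\log\log n})}.$$
*For $n^{2/3}(\log n)^{1/3}\le s\le n$, it follows that $\lambda(n,s)=(s/n)^2\,n^{\pm o(1)}$.*

PROOF. Apply Theorem 7.2, with $m=3n$, to the solution of Lemma 3.1. Deleting links does not increase the energy used by any sensor, which proves the first statement. For the second, use Theorem 4.3 when $s\le n/64$, and $\lambda\le1$ otherwise. ■

Rounding down the solution of Theorem 7.3 gives an integral solution and loses at most $n-1+s$ rounds. By scaling, the bounds also apply to the fractional M²EDA problem of Kalpakis [2010], which minimizes the maximum energy for a required lifetime. For $s$ in the second range above, the link budget increases that energy by a worst-case factor of $(n/s)^2n^{\pm o(1)}$.

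## 8. CONCLUSIONS

In directed networks with arbitrary costs, three links per node suffice on every subset for optimal fractional lifetime, and any smaller constant can cost a factor $\Omega(n)$. A budget on the total number of links degrades the lifetime gradually. With $s$ links beyond a tree, the worst-case fraction retained is $(s/n)^2$ up to a subpolynomial factor, for $n^{2/3}(\log n)^{1/3}\le s\le n$.

Three questions remain open. We do not know whether the subpolynomial factor can be replaced by a constant. For smaller $s$, the guarantee of Theorem 7.3 still holds, but we have no matching example. Finally, our examples are not geometric, and the trade-off may be better when costs are determined by distances in the plane.
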